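# Learning Oblivious Branching Programs That Read Their Variables More Than Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for every constant $k$, read-$k$ oblivious algebraic branching programs with a given reading sequence are exactly learnable in time polynomial in the number of variables, the degree and the width. The guarantee holds in the worst case and in every characteristic. The learner is deterministic if it has membership and equivalence queries, and randomized if it has membership queries only. Its output is an arithmetic circuit. The case $k=1$ is a theorem of Klivans and Shpilka, and to our knowledge the problem was open for $k=2$.

The result follows from an extension of their partial derivative criterion. They need low rank across every prefix cut of the variables. We need low rank only between well separated sets of variables, with all other variables treated as scalars. Such a polynomial may have exponential Hankel rank in every order. The same algorithm learns, in polynomial time, a class of depth-4 circuits of unbounded top fan-in and the set-multilinear polynomials computed by noncommutative skew circuits.

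## 1 Introduction

Suppose that we may evaluate an unknown polynomial $f$ at points of our choice, and that $f$ has a short description in some model of computation. When can we efficiently find a circuit for $f$?

One of the most general answers is due to Klivans and Shpilka [15], who built on the multiplicity automata learner of Beimel et al. [5]. If, for every $j$, the partial derivatives of $f$ with respect to the first $j$ variables span a space of low dimension, then the Hankel matrix of $f$ has low rank and $f$ is learnable in polynomial time. They used this approach to learn set-multilinear depth-3 circuits, read-once oblivious branching programs, and set-multilinear noncommutative formulae.

By Nisan's characterization [17], low Hankel rank is equivalent to having a small read-once oblivious program in the given order. The method therefore ends exactly at that class. In this paper we give a criterion that goes beyond it.

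### 1.1 Oblivious Branching Programs

An oblivious algebraic branching program of width $w$ multiplies a sequence of $w\times w$ matrices, each depending on a single variable. The list of these variables is its *reading sequence*. The program is *read-$k$* if no variable is listed more than $k$ times. For $k=1$ it is called an ROABP.

A second read adds a great deal of power. Kayal, Nair and Saha [14] exhibit a sum of two constant-width ROABPs that needs exponential width as a single ROABP in any order. Gurjar et al. [10] gave identity tests for such sums. Anderson et al. [3] proved exponential lower bounds and gave subexponential identity tests for read-$k$ oblivious programs. They also showed that $k$ passes in the *same* order can be simulated by an ROABP of width $w^{2k}$, so that special case is learnable by [15].

Later work on learning has taken other directions. Forbes and Shpilka [8] gave quasipolynomial hitting sets, which yield a deterministic learner for ROABPs without equivalence queries. Kaplan, Shpilka and Tal [13] reconstruct sums of powers of ROABPs, and Aravind et al. [4] learn read-once determinants. Finding the best order for an ROABP is NP-hard [7, 19]; as in [15], we take the order of reading to be given. We know of no earlier worst-case polynomial time learner for read-twice oblivious programs of polynomial width, even for two passes in two given orders.

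### 1.2 Our Results

Our main result is a criterion for exact learnability (Theorem 7 and Corollary 8) that contains the criterion of [15] as its first case. Write $n$ for the number of variables and $d$ for the individual degree. We obtain the following algorithms.

- Read-$k$ oblivious programs of width $w$ with a given reading sequence are learnable in time $(ndw)^{(2k)^{O(k)}}$. This is polynomial for each fixed $k$ (Theorem 15).
- Let $X_1,\dots,X_q$ be given sets of variables, with each variable in at most $k$ of them. Circuits $\sum_i\prod_j g_{ij}(X_j)$ with sparse $g_{ij}$ are learnable in polynomial time for fixed $k$. The numbers of summands and factors are unrestricted (Theorem 16).
- Set-multilinear polynomials computed by noncommutative skew circuits are learnable in polynomial time (Theorem 19). This extends the result of [15] on noncommutative formulae.

No genericity assumption is made on the target. Our learners are improper: the hypothesis is a division-free arithmetic circuit.

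### 1.3 Our Techniques

Suppose that $f(y,z,u)$ has low rank between $y$ and $z$ when $u$ is held fixed. A vanishing determinant then expresses $f(y,z,u)$ through values of $f$ in which $y$, or $z$, or both, have been overwritten by constants. This is the identity behind skeleton and cross approximation [9, 18]. Solving an identity for one unknown value of $f$ is also the reconstruction step of Kabanets and Impagliazzo [12].

We apply the identity repeatedly, to different pairs of sets, until almost all variables have been overwritten. There are two difficulties. We do not control which of the two sets is overwritten, since both cases occur in the formula. Also, successive overwrites overlap, so they could produce exponentially many different points.

The main construction is a schedule of overwrites under which every point that arises consists of a bounded number of boxes. Only polynomially many points then arise, and the recursion becomes a small circuit. The schedule was suggested by the piercing theorems for unions of intervals of Gyárfás and Lehel [11] and Alon [1]. In particular, Lemma 10 counts endpoints in the manner of [1].

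### 1.4 The Relationship to Lower Bounds

The learner of [15] uses the same rank bound as Nisan's lower bounds [17]. Our rank bounds also come from the lower bound literature. Fixing some variables so that two remaining sets alternate only a few times is the method of Alon and Maass [2]. Anderson et al. [3] use a form of it to prove a width lower bound of $\exp(n/k^{O(k)})$. The partition into middle and outer variables in Section 6 is that of Limaye, Malod and Srinivasan [16].

A lower bound can discard the variables that it fixes, whereas a learner has to recover the dependence on all of them. Our contribution is to show that these rank bounds suffice for that task.

### 1.5 Organization

Section 2 defines the learning model and the rank conditions. Section 3 proves the main theorem. Sections 4, 5 and 6 contain the three applications, and Section 7 lists some open questions.

## 2 Preliminaries

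Throughout, $f\in\mathbb F[x_1,\dots,x_n]$ has degree at most $d$ in each variable, where $n\ge2$ and $d\ge1$. We put $D=nd$. We identify a variable with its index.

### 2.1 The Learning Model

A membership query returns the value of $f$ at a chosen point. An equivalence query submits a circuit $h$. The reply is either that $h=f$, or a point at which they differ. The learner is given the parameters of the class. Field operations have unit cost.

The characteristic of $\mathbb F$ is arbitrary. We assume that $\mathbb F$ has enough elements for interpolation; a number of the same form as our running time bound suffices. Over a smaller field, queries and hypotheses are taken over an extension of that size.

We call a class *learnable in time $T$* if both of the following algorithms exist and run in time $T$:

- a deterministic algorithm that outputs a circuit for $f$ using membership and equivalence queries;
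- a randomized algorithm that does so with probability at least $2/3$ using membership queries only.

### 2.2 Layouts and Boxes

**Definition 1.** A *$k$-layout* is a tuple $\pi=(\pi_1,\dots,\pi_k)$ of injective maps $[n]\to[N]$, where $N\le kn$. A *box* is a tuple $(I_1,\dots,I_k)$ of possibly empty intervals of $[N]$. It *contains* the variable $i$ if $\pi_p(i)\in I_p$ for all $p$.

Two boxes $(I_p)$ and $(I'_p)$ are *separated* if $I_p\cap I'_q=\emptyset$ for all $p,q\in[k]$. A *separated sequence* is a sequence of pairwise separated boxes whose nonempty first intervals appear from left to right.

One should think of $\pi_p(i)$ as the time at which $x_i$ is read for the $p$-th time. Boxes are closed under coordinatewise intersection. Each variable is the only variable of some box. Separated boxes have no variable in common.

### 2.3 Partial Derivatives

**Definition 2.** Let $Y,Z\subseteq[n]$ be disjoint, and let $W$ be the set of remaining variables. View $f$ as a polynomial in $x_Y,x_Z$ over the field $\mathbb F(x_W)$. The *relative rank* $\operatorname{rank}_{Y,Z}(f)$ is the rank of its coefficient matrix, with rows indexed by monomials in $x_Y$ and columns by monomials in $x_Z$.

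The row of a monomial $M$ lists the coefficients of the Hasse derivative $\partial f/\partial M$ at $x_Y=0$. So the relative rank is the dimension over $\mathbb F(x_W)$ of the span of these derivatives. It is also the least $r$ for which

$$f=\sum_{a=1}^r g_a h_a,\qquad g_a\in\mathbb F(x_W)[x_Y],\quad h_a\in\mathbb F(x_W)[x_Z]. \tag{1}$$

**Example 3.** Let $f=\prod_{i=1}^q(y_i+u_i)(u_i+z_i)$. The relative rank between the $y$'s and the $z$'s is $1$. If the $u$'s are distributed between the two sides in any way, the rank becomes $2^q$.

### 2.4 Evaluation Matrices

Our algorithm needs only a consequence of low relative rank, which also makes sense for more than two sets. Fix integers $c\ge1$ and $R\ge2$, and a set $S\subseteq[2c]$ of size $c$. Sections 4 and 5 use only $c=1$.

**Definition 4.** Let $\mathbf Y=(Y_1,\dots,Y_{2c})$ be disjoint sets of variables. Introduce indeterminates $z_{i,1},\dots,z_{i,R}$ for each $i\in\bigcup_jY_j$, and one indeterminate $z_i$ for every other $i$. For $s\in[R]^{2c}$, let $z(s)$ be the point whose $i$-th coordinate is $z_{i,s_j}$ if $i\in Y_j$, and $z_i$ if $i$ lies in none of the sets.

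The *evaluation matrix* $H_{\mathbf Y}(f)$ is the $R^c\times R^c$ matrix with entry $f(z(s))$ in row $(s_j)_{j\in S}$ and column $(s_j)_{j\notin S}$. Rows and columns are ordered lexicographically.

**Definition 5.** The polynomial $f$ is *$(S,R)$-singular* for a layout $\pi$ if $\det H_{\mathbf Y}(f)=0$ whenever $\mathbf Y$ lists the variable sets of a separated sequence of $2c$ boxes.

If some $Y_j$ is empty, the determinant vanishes automatically, because two rows or two columns coincide.

**Lemma 6.** Let $r\ge1$. If $\operatorname{rank}_{Y,Z}(f)\le r$ for the variable sets $Y,Z$ of any two separated boxes, then $f$ is $(\{1\},r+1)$-singular.

*Proof.* By (1), the $(r+1)\times(r+1)$ matrix $H_{(Y,Z)}(f)$ is a sum of $r$ matrices of rank at most one over $\mathbb F(z)$. ∎

## 3 Learnability via Relative Rank

We can now state the main theorem.

**Theorem 7.** Given a $k$-layout $\pi$ and the parameters $c,S,R,d$, the polynomials of individual degree at most $d$ that are $(S,R)$-singular for $\pi$ are learnable in time

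$$(ndR)^{(2ck)^{O(k)}}.$$

In particular, they have arithmetic circuits of this size.

Lemma 6 turns this into a statement about partial derivatives.

**Corollary 8.** Given a $k$-layout, the polynomials whose relative rank between any two separated boxes is at most $r$ are learnable in time $(ndr)^{(2k)^{O(k)}}$.

To recover the criterion of [15], take $k=1$ and $\pi_1(i)=i$. Two separated boxes are disjoint intervals, so some prefix cut lies between them. By (1), their relative rank is at most the rank across that cut. This in turn is at most the dimension of the span of the derivatives with respect to the prefix.

For the proof, put

$$m=4c^2k^2,\qquad L=(3m)^k,\qquad P=L+R .$$

A *coloring* is a map $\chi:[n]\to\{0,1,\dots,P\}$. Color $0$ will mean that a variable still has its input value. Each other color will stand for a vector of constants. Sections 3.1 and 3.2 concern only colorings and do not involve $f$.

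### 3.1 The Sweep

Take the complete $m$-ary tree of depth $k$. A *state* assigns to each internal node $v$ integer thresholds

$$0=t_0(v)\le t_1(v)\le\dots\le t_m(v)<N .$$

There is also a terminal state $\top$.

The $j$-th child of $v$ owns the interval $(t_{j-1}(v),t_j(v)]$. The *box of a node* at depth $p$ has as its first $p$ intervals those owned by the nodes on its path from the root, in order. Its other intervals are $[N]$. Let $X(v)$ be the set of variables in the box of $v$. If neither of two distinct nodes is an ancestor of the other, their sets are disjoint.

Initially all thresholds and all colors are $0$. A *step* at a leaf $\ell$ paints all of $X(\ell)$ with one nonzero color and then calls the following procedure on $\ell$.

> **Finish$(v)$.** If $v$ is the root, enter the state $\top$ and stop. Otherwise let $v$ be the $j$-th child of $u$.
>
> 1. (*Update.*) Reset all thresholds at $v$ and below it to $0$. Put $t=t_j(u)+1$, and replace $t_{j'}(u)$ by $\max(t_{j'}(u),t)$ for every $j'\ge j$.
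> 2. If now $t_m(u)=N$, call Finish$(u)$.

The update adds one position to the interval of $v$. It leaves the intervals of earlier siblings unchanged, and intersects those of later siblings with $(t,N]$.

List the thresholds level by level, starting at the root. A step that does not reach $\top$ increases this list lexicographically. Indeed, at the highest node whose thresholds change they only increase, and all other changes are at deeper nodes. Hence no state can repeat.

We next show that the coloring stays simple, whichever steps are taken. A *description* of $\chi$ on a set $A$ is a list of pairs (box, color) with two properties:

- every $i\in A$ lies in some listed box, and $\chi(i)$ is the color of the first such box;
- every listed box of color $0$ contains at most one variable.

If $A$ is the variable set of a box, we can intersect each listed box with that box. The list then covers no variable outside $A$. We call this *clipping* the description to $A$.

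**Lemma 9.** After any sequence of steps there is a box, with variable set $A$, such that $\chi$ has a description of length at most $L$ on $A$ and is $0$ outside $A$. In the state $\top$ we may take $A=[n]$.

*Proof.* Divide time into *epochs* for each node $v$. The first epoch starts with the process. A new one starts right after each update made by Finish$(v')$, where $v'$ is $v$ or an ancestor of $v$. Within an epoch of $v$, the set $X(v)$ can only shrink. If $v$ is internal, its thresholds start the epoch at $0$ and can only grow.

Define a set $A(v)\subseteq X(v)$ as follows. For a leaf, $A(v)=X(v)$ once a step at $v$ has painted it in the current epoch, and $A(v)=\emptyset$ before that. For an internal node at depth $p-1$, let

$$A(v)=\bigcup_{v'\text{ child of }v}X(v')=\{i\in X(v):\pi_p(i)\le t_m(v)\}.$$

In both cases $A(v)$ is the variable set of a box. When Finish$(v)$ is called, $A(v)=X(v)$. We claim that at all times, for a node $v$ of height $g$:

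1. no variable of $X(v)\setminus A(v)$ has been painted in the current epoch of $v$;
2. $\chi$ has a description of length at most $(3m)^g$ on $A(v)$.

For the first claim, let $i\in X(v)\setminus A(v)$. This variable has been in $X(v)$ throughout the epoch, so only leaves in the subtree of $v$ could have painted it. If $v$ is a leaf, no step at $v$ has occurred in this epoch. If $v$ is internal, then $\pi_p(i)>t_m(v)$ has held throughout the epoch, so $i$ was never in the set of a child.

We prove the second claim by induction on $g$. For a leaf, one box suffices. Let $v$ be internal, let $v'$ be a child, and put $\lambda=(3m)^{g-1}$. If Finish$(v')$ has made no update in the current epoch of $v$, then $X(v')$ is empty.

Otherwise, consider the last such update. It started the current epoch of $v'$. Just before it, $A(v')=X(v')$, so the coloring had a description of length at most $\lambda$ on $X(v')$. Since $\pi_p$ is injective, the update added at most one variable to $X(v')$. Put a box containing only that variable, with its color, at the front of the list. This gives a list $\Lambda$ of length at most $\lambda+1$ that describes the coloring on $X(v')$ at the start of the epoch.

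By the first claim, $\Lambda$ is still correct on the present set $X(v')\setminus A(v')$. Take a present description on $A(v')$ of length at most $\lambda$, clip it to $A(v')$, and append $\Lambda$. The result describes $\chi$ on $X(v')$ and has length at most $2\lambda+1\le3\lambda$. Clip it to $X(v')$, and concatenate these lists over the $m$ children. This proves the second claim.

The root has a single epoch and contains every variable. The lemma follows from the two claims at the root. ∎

The next lemma is the reason for giving each node many children.

**Lemma 10.** In every nonterminal state there are $2c$ leaves, lying below distinct children of the root, whose boxes are pairwise separated.

*Proof.* Consider two families, each of $m$ pairwise disjoint intervals. At most $2m$ pairs, one interval from each family, intersect. Indeed, the left endpoint of the intersection determines the pair, and it is the left endpoint of one of the $2m$ intervals.

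Choose $2c$ leaves independently and uniformly. Fix two of them, $\ell$ and $\ell'$, and fix $p,q\in[k]$. Condition on the ancestor of $\ell$ at depth $p-1$ and on that of $\ell'$ at depth $q-1$. The $p$-th interval of $\ell$ and the $q$-th interval of $\ell'$ are then independent uniform members of two families as above. They intersect with probability at most $2/m$.

For $p=q=1$, use instead the larger event that $\ell$ and $\ell'$ lie below the same child of the root. It has probability $1/m$. The probability that any of these bad events occurs is at most

$$\binom{2c}{2}k^2\cdot\frac2m<1 .$$

∎

For each nonterminal state $\sigma$, find such leaves $\ell_1,\dots,\ell_{2c}$ by exhaustive search, and number them in the order of the root's children. Their boxes form a separated sequence. Write $\mathbf Y^\sigma=(Y_1,\dots,Y_{2c})$ for their variable sets.

### 3.2 Configurations

A *configuration* is a pair $C=(\sigma,\chi)$ of a state and a coloring. Suppose that $C$ is nonterminal and is reachable by steps. By Lemma 9, $\chi$ uses at most $L$ nonzero colors. Let $\gamma_1<\dots<\gamma_R$ be the smallest $R$ nonzero colors that it does not use.

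A *move* from $C$ chooses a nonempty set $J\subseteq[2c]$ and, for each $j\in J$, one of the colors $\gamma_1,\dots,\gamma_R$. It performs the steps at the leaves $\ell_j$, $j\in J$, with these colors, in decreasing order of $j$. If $\top$ is reached early, the remaining sets $Y_j$, $j\in J$, are simply painted. The result is called a *successor* of $C$.

A step below one child of the root does not change any box below an earlier child. Therefore the move paints exactly the original sets $Y_j$, $j\in J$.

Let $\mathcal C$ be the set of configurations reachable by moves from the initial configuration $C_0$.

**Lemma 11.** The successor graph on $\mathcal C$ is acyclic. It has size $(nR)^{(2ck)^{O(k)}}$ and can be constructed within this time. In a terminal configuration, at most $L$ variables have color $0$.

*Proof.* The graph is acyclic because states cannot repeat.

There is one variable threshold for each nonroot node, and there are at most $2m^k\le L$ such nodes. So there are at most $N^L+1$ states.

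By Lemma 9, each coloring is specified by a clipped list of at most $L+2c$ colored boxes, with color $0$ on uncovered variables. The extra $2c$ boxes account for painting after $\top$ is reached. There are at most $(N+1)^{2k}$ boxes. Padding lists with empty boxes, we get at most

$$\big((N+1)^{2k}(P+1)\big)^{L+2c}$$

colorings. Each configuration has at most $(R+1)^{2c}$ moves, and the search in Lemma 10 examines at most $m^{2ck}$ tuples. A graph search from $C_0$ therefore runs within the stated bound.

Finally, when $\top$ is reached, a description of length at most $L$ covers all variables. Each of its boxes of color $0$ contains at most one variable, and further painting uses only nonzero colors. ∎

### 3.3 The Recurrence

Introduce indeterminates $a=(a_{i,\gamma})$ for $i\in[n]$ and $\gamma\in[P]$. For a coloring $\chi$, let $y_\chi$ be the point whose $i$-th coordinate is $x_i$ if $\chi(i)=0$, and $a_{i,\chi(i)}$ otherwise. For $C=(\sigma,\chi)$, put

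$$f_C(x,a)=f(y_\chi).$$

Then $f_{C_0}=f$. If $C$ is terminal, $f_C$ involves at most $L$ of the variables $x_i$.

For a nonterminal state $\sigma$ and $0\le e\le R^c$, let $\Delta_{\sigma,e}(z)$ be the leading principal $e\times e$ minor of $H_{\mathbf Y^\sigma}(f)$. It has degree at most $DR^c$ and can be evaluated by membership queries. We have $\Delta_{\sigma,0}=1$. The hypothesis of Theorem 7 gives $\Delta_{\sigma,R^c}=0$.

**Lemma 12.** Let $C=(\sigma,\chi)\in\mathcal C$ be nonterminal, and let $1\le e\le R^c$. There is an explicit injective renaming $\iota_{C,e}$ of the indeterminates $z$ by indeterminates among $x,a$ with the following property. It turns the $(e,e)$ entry of $H_{\mathbf Y^\sigma}(f)$ into $f_C$, and every other entry into $f_{C'}$ for some successor $C'$ of $C$.

*Proof.* Let $s^*\in[R]^{2c}$ be the tuple at position $(e,e)$. For $i$ outside the sets $Y_j$, send $z_i$ to $(y_\chi)_i$. For $i\in Y_j$, send

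$$z_{i,s^*_j}\mapsto(y_\chi)_i,\qquad z_{i,b}\mapsto a_{i,\gamma_b}\quad(b\ne s_j^*).$$

This is injective because $\chi$ uses none of $\gamma_1,\dots,\gamma_R$.

The point $z(s^*)$ becomes $y_\chi$. For $s\ne s^*$, the set $J=\{j:s_j\ne s^*_j\}$ is nonempty. The point $z(s)$ becomes $y_{\chi'}$, where $\chi'$ is obtained by painting $Y_j$ with $\gamma_{s_j}$ for each $j\in J$. This is the coloring of a successor. ∎

Apply the renaming to the leading $e\times e$ submatrix and expand its determinant in the corner entry. We get

$$\iota_{C,e}(\Delta_{\sigma,e})=B_C\,f_C+A_C,\qquad B_C=\iota_{C,e}(\Delta_{\sigma,e-1}). \tag{2}$$

Here $A_C$ is the determinant of the renamed submatrix with its corner replaced by $0$. Both $A_C$ and $B_C$ are determinants whose nonzero entries are polynomials $f_{C'}$ of successors. If $\Delta_{\sigma,e}=0$ and $\Delta_{\sigma,e-1}\ne0$, then $f_C=-A_C/B_C$.

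It remains to find suitable indices $e$ and suitable values for $a$, and to remove the divisions.

### 3.4 The Learning Algorithm

*Proof of Theorem 7.* The learner first constructs $\mathcal C$. For each nonterminal state $\sigma$ it keeps an index $e_\sigma$, together with a *witness*: a point at which $\Delta_{\sigma,e_\sigma-1}$ is nonzero. Initially $e_\sigma=1$, and any point is a witness.

For a nonterminal $C=(\sigma,\chi)$, we use (2) with $e=e_\sigma$ and write $E_C(x,a)$ for its left side. Suppose that the learner finds a point at which some $E_C$ is nonzero. Undoing the renaming gives a point at which $\Delta_{\sigma,e_\sigma}$ is nonzero. The learner stores it as the new witness, increments $e_\sigma$, and starts a new round.

Since $\Delta_{\sigma,R^c}=0$, no index ever exceeds $R^c$. There are therefore at most $|\mathcal C|R^c$ rounds. A round has three stages.

*Stage 1: choosing a base point.* The renamings are injective, so the witnesses provide, for each nonterminal $C$, a point at which $B_C$ is nonzero. Interpolate a curve of degree less than $|\mathcal C|$ through all these points. The restriction of $\prod_C B_C$ to this curve is a nonzero univariate polynomial of degree at most $|\mathcal C|^2DR^c$. By trying one more parameter value than this bound, the learner finds $\beta\in\mathbb F^n$ and $\alpha\in\mathbb F^{nP}$ with

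$$B_C(\beta,\alpha)\ne0\quad\text{for every nonterminal }C. \tag{3}$$

It then evaluates every $E_C(\beta,\alpha)$. If one is nonzero, the round ends. So assume that all of them vanish.

*Stage 2: building the hypothesis.* We define a power series $F_C\in\mathbb F[[x-\beta]]$ with constant term $f_C(\beta,\alpha)$ for every $C$, treating successors first.

If $C$ is terminal, let $F_C=f_C(x,\alpha)$. By Lemma 11 this is a polynomial in at most $L$ known variables. The learner interpolates it with $(d+1)^L$ membership queries.

If $C$ is nonterminal, let $\widehat A_C$ and $\widehat B_C$ be the determinants $A_C$ and $B_C$ with each entry $f_{C'}$ replaced by $F_{C'}$. By induction, their constant terms are $A_C(\beta,\alpha)$ and $B_C(\beta,\alpha)$. By (3) we may define

$$F_C=-\widehat A_C/\widehat B_C .$$

Its constant term is $f_C(\beta,\alpha)$, by (2) and $E_C(\beta,\alpha)=0$.

The hypothesis $h$ is the truncation of $F_{C_0}$ to degree $D$ in $x-\beta$. We obtain a division-free circuit for it by Strassen's method [21]. Compute the determinants with Berkowitz's division-free circuits of polynomial size [6]. Represent every intermediate series by its homogeneous components of degrees $0,\dots,D$. A sum or a product then costs $O(D^2)$ gates. So does a quotient $Q=U/V$, through

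$$Q_j=V_0^{-1}\Big(U_j-\sum_{i=1}^jV_iQ_{j-i}\Big),$$

because $V_0$ is one of the known nonzero constants in (3). Each $F_C$ is computed once and reused. Thus the size of $h$ is polynomial in $|\mathcal C|$, $R^c$, $D$ and $(d+1)^L$.

*Stage 3: using a counterexample.* The learner submits $h$ and stops if it is correct. Otherwise it receives a point $u$ with $h(u)\ne f(u)$. Put $x(\tau)=\beta+\tau(u-\beta)$. We claim that $E_C(x(\tau),\alpha)$ is a nonzero polynomial in $\tau$ for some $C$.

Suppose not. Substitution of $x(\tau)$ is a ring homomorphism $\mathbb F[[x-\beta]]\to\mathbb F[[\tau]]$. By (2) and (3), the series $f_C(x(\tau),\alpha)$ satisfy the same recurrence as the series $F_C(x(\tau))$. The two families agree at terminal configurations, and hence everywhere. In particular,

$$F_{C_0}(x(\tau))=f(x(\tau)).$$

The right side has degree at most $D$. The substitution sends the homogeneous component of degree $j$ to a multiple of $\tau^j$. Truncating therefore gives $h(x(\tau))=f(x(\tau))$. At $\tau=1$ this contradicts the choice of $u$, and the claim follows.

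Each $E_C$ has degree at most $DR^c$. So the learner finds a nonzero value by trying $DR^c+1$ values of $\tau$ for every $C$, and the round ends.

The total time is polynomial in $|\mathcal C|$, $R^c$, $D$, $P$ and $(d+1)^L$. By Lemma 11 this is within the stated bound. The deterministic learner stops only when its hypothesis is correct.

For the randomized learner, simulate each equivalence query by comparing $h$ and $f$ at one random point. Choose its coordinates independently from a set of $3D|\mathcal C|R^c$ field elements. Both polynomials have degree at most $D$. By the Schwartz–Zippel lemma [20, 22], a wrong hypothesis passes with probability at most $1/(3|\mathcal C|R^c)$. A union bound over the rounds completes the proof. ∎

## 4 Learning Read-$k$ Oblivious Branching Programs

**Definition 13.** An *oblivious algebraic branching program* of width $w$ with reading sequence $(i_1,\dots,i_N)$ computes

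$$f=u^{\mathsf T}M_1(x_{i_1})M_2(x_{i_2})\cdots M_N(x_{i_N})\,v,$$

where $u,v\in\mathbb F^w$ and each $M_j$ is a $w\times w$ matrix of univariate polynomials. It is *read-$k$* if every variable occurs at most $k$ times in the sequence.

By appending identity matrices we may assume that every variable occurs. Let $\pi_p(i)$ be the position of the $p$-th occurrence of $i$, or of its last occurrence if there are fewer than $p$. Each position belongs to one variable, so $\pi$ is a $k$-layout. The following is the standard rank bound for oblivious programs (compare [2, 3]).

**Lemma 14.** If $Y,Z$ are the variable sets of two separated boxes of this layout, then $\operatorname{rank}_{Y,Z}(f)\le w^{2k-1}$.

*Proof.* The positions that read $Y$ are covered by $k$ intervals containing no position that reads $Z$. The same holds with $Y$ and $Z$ exchanged. After deleting the other variables, the reading sequence therefore consists of at most $k$ runs from $Y$ and at most $k$ runs from $Z$.

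Hence $[N]$ can be cut into at most $2k$ segments, each avoiding $Y$ or avoiding $Z$. Expand the matrix product over the indices at the boundaries between segments. This gives at most $w^{2k-1}$ terms. Each is a polynomial not involving $x_Z$ times a polynomial not involving $x_Y$, as in (1). ∎

Lemma 14 and Corollary 8 give our main application.

**Theorem 15.** Polynomials of individual degree at most $d$ computed by read-$k$ oblivious algebraic branching programs of width $w$, with a given reading sequence, are learnable in time $(ndw)^{(2k)^{O(k)}}$.

By the separation in [14], already for $k=2$ no polynomial time learner can do this with ROABPs as hypotheses. In particular, the class in Corollary 8 is strictly larger than that of polynomials with low Hankel rank in some order.

## 5 Learning Depth-3 and Depth-4 Circuits

In a set-multilinear depth-3 circuit, the factors of each product are linear forms on disjoint sets of variables. We can allow the sets to overlap and the factors to be sparse polynomials.

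**Theorem 16.** Let $X_1,\dots,X_q$ be given nonempty sets of variables, with each variable in at most $k$ of them. Consider the polynomials of individual degree at most $d$ of the form

$$f=\sum_{i=1}^{T}\prod_{j=1}^{q}g_{ij}(X_j),$$

where each $g_{ij}$ has at most $s$ monomials. They are learnable in time $(ndsT)^{(2k)^{O(k)}}$.

*Proof.* Use the reading sequence that lists $X_1$, then $X_2$, and so on. Each variable occurs at most $k$ times. A polynomial with $s$ monomials has a read-once program of width $s$ in any order, with one path for each monomial. Concatenating these programs computes each product in width $s$. Placing the products in parallel computes $f$ in width $sT$. Now apply Theorem 15. ∎

For example, arrange the variables in a square matrix. The case $k=2$ covers depth-3 circuits in which each product gate has one affine factor for every row and one for every column. The theorem also covers sums of products of bivariate polynomials along the edges of any given graph of bounded degree, including an expander.

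## 6 Learning Noncommutative Skew Circuits

**Definition 17.** A noncommutative circuit is *skew* if every product gate has two inputs, at least one of which is a variable or a constant. Given an ordered partition $X_1,\dots,X_q$ of the variables, the circuit computes a *set-multilinear* polynomial if every word of its output lies in $X_1X_2\cdots X_q$.

As in [15], queries evaluate this polynomial at points of $\mathbb F^n$. Skew circuits simulate noncommutative formulae and branching programs with polynomial overhead. They can be exponentially smaller, as the palindrome polynomial shows [16, 17].

Here two disjoint intervals can have exponential relative rank, so we use four sets. Number the variables with $X_1$ first, then $X_2$, and so on, and take the $1$-layout $\pi_1(i)=i$.

**Lemma 18.** If a noncommutative skew circuit with $s$ gates computes the set-multilinear polynomial $f$, then $f$ is $(\{2,3\},R)$-singular for $c=2$ and $R=2n^3s+1$.

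*Proof.* For a nonempty interval $I=[i,j]\subseteq[q]$ and a gate $g$, let $g_I$ be the part of its polynomial supported on the words in $X_i\cdots X_j$. Let $V_I$ be the span of the $g_I$ over all gates, and let $V_\emptyset=\mathbb F$. Then $\dim V_I\le s$. Induction over the gates, using skewness, gives

$$V_{[i,j]}\subseteq\sum_{x\in X_i}x\,V_{[i+1,j]}+\sum_{x\in X_j}V_{[i,j-1]}\,x. \tag{4}$$

From now on let the variables commute. Let $Y_1,Y_2,Y_3,Y_4$ be disjoint intervals of variables, from left to right. We may assume that they are nonempty. Call $I\subseteq[q]$ *wide* if $\bigcup_{j\in I}X_j$ meets both $Y_1$ and $Y_4$. Let $G$ be a union of bases of the spaces $V_I$ over the intervals $I$ that are not wide, including the empty one. Then $|G|\le q^2s+1\le2n^2s$.

We claim that if $I$ is a wide interval, every element of $V_I$ has the form

$$\sum_{x}\sum_{g\in G}h_{x,g}\cdot x\cdot g, \tag{5}$$

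where $x$ ranges over the variables and no $h_{x,g}$ involves $Y_2\cup Y_3$.

Use (4) and induction on the length of $I=[i,j]$. Consider a term in $xV_{[i+1,j]}$ with $x\in X_i$. If $[i+1,j]$ is not wide, the term already has the form (5). If it is wide, then $x$ precedes some variable of $Y_1$, so $x\notin Y_2\cup Y_3$. We then apply the induction hypothesis and absorb $x$ into the coefficients. Terms in $V_{[i,j-1]}x$ are symmetric. This proves the claim.

Since $[q]$ is wide, $f$ has the form (5), with at most $2n^3s$ terms. Consider the evaluation matrix of one term. Its rows are indexed by the choices for $Y_2,Y_3$, and its columns by those for $Y_1,Y_4$.

The polynomial $g$ omits all of $Y_1$ or all of $Y_4$, so its matrix has at most $R$ distinct columns. Multiplication by $h_{x,g}$ rescales columns. Multiplication by the single variable $x$ rescales rows or rescales columns. Each term therefore has rank at most $R$ over $\mathbb F(z)$, and

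$$\operatorname{rank}H_{\mathbf Y}(f)\le2n^3s\,R<R^2 .$$

∎

Theorem 7 with $k=1$, $c=2$ and $d=1$ now gives the following.

**Theorem 19.** Set-multilinear polynomials over a given ordered partition of $n$ variables that are computed by noncommutative skew circuits of size $s$ are learnable in time polynomial in $n$ and $s$.

The hypothesis here is a commutative circuit.

## 7 Discussion

Our learners are told the layout, and they return general circuits. We do not know whether read-$k$ oblivious programs of polynomial width can be learned in polynomial time without the reading sequence. Nor do we know whether the hypothesis can itself be a read-$k$ oblivious program of polynomial width. Removing both randomness and equivalence queries would give polynomial size hitting sets for these programs.

## References

[1] N. Alon. Piercing $d$-intervals. *Discrete & Computational Geometry*, 19, 1998.

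[2] N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. *Journal of Computer and System Sciences*, 37, 1988.

[3] M. Anderson, M. A. Forbes, R. Saptharishi, A. Shpilka, and B. L. Volk. Identity testing and lower bounds for read-$k$ oblivious algebraic branching programs. *ACM Transactions on Computation Theory*, 10, 2018. arXiv:1511.07136.

[4] A. Aravind, A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, and C. Saha. Learning read-once determinants and the principal minor assignment problem. arXiv:2603.04255, 2026.

[5] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3), 2000.

[6] S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters*, 18, 1984.

[7] V. Bhargava, P. Dutta, S. Ghosh, and A. Tengse. The complexity of order-finding for ROABPs. arXiv:2411.18981, 2024.

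[8] M. A. Forbes and A. Shpilka. Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs. In *Proc. 54th FOCS*, 2013.

[9] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 261, 1997.

[10] R. Gurjar, A. Korwar, N. Saxena, and T. Thierauf. Deterministic identity testing for sum of read-once oblivious arithmetic branching programs. *Computational Complexity*, 26, 2017.

[11] A. Gyárfás and J. Lehel. A Helly-type problem in trees. In *Combinatorial Theory and its Applications*. North-Holland, 1970.

[12] V. Kabanets and R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity*, 13, 2004.

[13] N. Kaplan, A. Shpilka, and Y. Tal. PIT and reconstruction for sums of powers. arXiv:2611.07106, 2026.

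[14] N. Kayal, V. Nair, and C. Saha. Separation between read-once oblivious algebraic branching programs (ROABPs) and multilinear depth three circuits. In *Proc. 33rd STACS*, 2016.

[15] A. R. Klivans and A. Shpilka. Learning restricted models of arithmetic circuits. *Theory of Computing*, 2, 2006.

[16] N. Limaye, G. Malod, and S. Srinivasan. Lower bounds for non-commutative skew circuits. *Theory of Computing*, 12, 2016.

[17] N. Nisan. Lower bounds for non-commutative computation. In *Proc. 23rd STOC*, 1991.

[18] I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications*, 432, 2010.

[19] C. Ramya and P. Shastri. On the hardness of order finding and equivalence testing for ROABPs. arXiv:2509.13238, 2025.

[20] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4), 1980.

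[21] V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 1973.

[22] R. Zippel. Probabilistic algorithms for sparse polynomials. In *Proc. EUROSAM*, LNCS 72, 1979.
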